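# The Smallest Universal Envelope for n Points below a T-concave Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal rejection algorithms enclose the region below every density of a class in one envelope. We ask for the smallest envelope for $n$ points that lie below the same density. For univariate $T_c$-concave densities, $c>-1$, with given mode, modal value and area, we compute its volume for every $n$, both with and without knowledge of the c.d.f. at the mode. The formula is built from the triangular numbers in the ratio-of-uniforms case and from the squares in the log-concave case. The known constants $2$ and $\pi^2/6$ are the sums of their reciprocals. The logarithm of the volume grows only like $n^{1/3}$, and we give an asymptotic equivalent for the volume itself. When the c.d.f. at the mode is unknown, we also give an exact generator for the envelope and the limit shape of its typical member. Finally we determine, up to $O(\log n)$, the fixed number of bits needed to select $n$ exactly uniform points below such a density from a common random list.

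Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: universal envelope, ratio-of-uniforms method, T-concave distributions, log-concave distributions, polygonal numbers

## 1. INTRODUCTION

Black box generators obtain their hat function in two ways. Some build it from evaluations of the density (e.g. Gilks and Wild [1992], Hörmann [1995], Leydold [2000]). Others use one envelope for a whole class, so that after rescaling the proposals do not depend on the density. Two results give the best envelopes of the second kind. Here $F$ denotes the c.d.f.

**Theorem 1** (Devroye 1984). *The smallest function that dominates all log-concave probability densities with mode $0$ and $f(0)=1$ has integral $\pi^2/3$. If $F(0)$ is prescribed, the integral is $\pi^2/6$.*

**Theorem 2** (Leydold [2001], theorem 4 and remark 3). *Consider all probability densities with mode $0$ and $f(0)=1$ for which $\mathcal A(f)=\{(v,u):0<u\le\sqrt{f(v/u)}\}$ is convex. Up to its boundary, the smallest region containing every $\mathcal A(f)$ is a rectangle $\mathcal Q$ of area $4|\mathcal A(f)|$. If $F(0)$ is prescribed, it is a rectangle $\mathcal R$ of area $2|\mathcal A(f)|$.*

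Leydold [2003] gives envelopes for larger classes. All these results concern a single point.

When Leydold's algorithm SROUC draws $n$ variates from one distribution, it produces a point of $\mathcal A(f)^n$. The envelope $\mathcal Q^n$ is $4^n$ times as large as this set, but it is no longer the smallest one. Each of two points of $\mathcal Q$ may be acceptable for some density although no density accepts both. What is the smallest universal envelope for $\mathcal A(f)^n$, and how large is it?

In this paper we answer this question for all classes of $T_c$-concave densities with $c>-1$. The exact volume is given in theorem 5. For the class of theorem 2 with unknown $F(0)$, the ratio $4^n$ is replaced by
$$\rho_n\sim\frac{e^{3\kappa}}{8n^2\sqrt{3\pi\kappa}},\qquad \kappa=(2\pi^2n)^{1/3}$$
(theorem 7). A typical member of this envelope looks like a sample from a rescaled Student distribution with three degrees of freedom (theorem 8). Moreover $\rho_n$ is, up to a factor $O(n)$, the least length of a random list from which a uniform point of $\mathcal A(f)^n$ can be selected for every $f$ (theorem 9).

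In information theory such a volume is called a Shtarkov integral [Shtarkov 1987]. The order $n^{1/3}$ of its logarithm is suggested by the entropy of convex sets [Bronshtein 1976], but entropy estimates do not give its value.

The closest exact results known to us concern random convex chains in a fixed triangle or square (Bárány et al. [2000], Buchta [2006]). Limit shapes under a condition on the number of vertices are due to Bárány [1999] and Marckert and Morin [2025]. We use the same splitting of a sample into vertices and interior points, which goes back at least to Efron [1965]. In our problem the constraint is on the area of the hull and the number of vertices is free.

## 2. THE JOINT ENVELOPE

### 2.1 Profiles and hulls

Fix $c>-1$ and put $b=1+c$. Let $T_c(y)=\operatorname{sgn}(c)\,y^c$ and $T_0(y)=\log y$. A density $f$ is *$T_c$-concave* if $\{f>0\}$ is an interval on which $T_c\circ f$ is concave [Hörmann 1995]. We always take the upper semicontinuous version.

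When the mode, the modal value and the area are known, we can rescale so that the mode is $0$, $f(0)=1$ and $\int f=1$. Let $\mathcal F_c$ be the class of these standardized $T_c$-concave densities, and let
$$\mathcal B(f)=\{(x,y):0<y<1,\ y\le f(x)\}.$$
A *block* is an $n$-tuple of points of $\mathbb R\times(0,1)$. The smallest universal envelope and its volume are
$$\mathcal E_n=\bigcup_{f\in\mathcal F_c}\mathcal B(f)^n,\qquad \rho_n=|\mathcal E_n|.$$
If the union is restricted to densities with $F(0)=p$, we write $\mathcal E_n(p)$ and $\rho_n(p)$. For decreasing densities we abbreviate $r_n=\rho_n(0)$, and we set $r_0=\rho_0=1$. Since $|\mathcal B(f)|=1$, these volumes are rejection constants.

*Remark 1.* The region $\mathcal A(f)$ of Kinderman and Monahan [1977] is convex if and only if $f$ is $T_{-1/2}$-concave [Leydold 2000]. The map $(v,u)\mapsto(v/u,u^2)$ has constant Jacobian and carries $\mathcal A(f)$ to $\mathcal B(f)$, up to a null set. Thus the question of §1 is the case $c=-1/2$.

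Define the *depth* of a height $y$ by
$$t(y)=\int_y^1s^{c-1}\,ds.$$
This is a decreasing affine function of $T_c(y)$. So for $f\in\mathcal F_c$ the region $\mathcal B(f)$ is convex in the coordinates $(x,t)$, and
$$\mathcal B(f)=\{(x,y):-\xi_-(t(y))\le x\le\xi_+(t(y))\}\tag{1}$$
for two non-negative, non-decreasing, concave functions $\xi_\pm$. We call such functions *profiles*. The *area* of a profile is $\int_0^1\xi(t(y))\,dy$. Conversely, any two profiles with total area $1$ define a member of $\mathcal F_c$ through (1).

For each block there is a smallest pair of profiles whose region (1) contains its $n$ points. We call this region the *hull* of the block and denote the areas of its two sides by $a_-$ and $a_+$. If $\mathcal B(f)$ contains the points, it contains the hull. On the other hand, the area of a profile can be increased at will by adding a constant. Therefore
$$\mathcal E_n=\{a_-+a_+\le1\},\qquad \mathcal E_n(p)=\{a_-\le p,\ a_+\le1-p\}.\tag{2}$$

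The right profile of the hull is the least non-decreasing concave majorant of the origin and the points $(t(y),x)$ of the block with $x>0$. It has a unique representation
$$\xi_+(t)=\sum_{i=1}^k a_i\,\frac{\min(t,t(y_i))}{G(y_i)},\qquad 1>y_1>\dots>y_k>0,\quad a_i>0,\tag{3}$$
where $k\ge0$ and
$$G(y)=\int_0^1\min(t(y'),t(y))\,dy'=\int_y^1s^c\,ds=\frac{1-y^b}{b}.$$
With this normalization, $a_+=a_1+\dots+a_k$.

The break points $(x_i,y_i)$, where $x_i=\xi_+(t(y_i))$, belong to the block. We call them its *vertices*. Conversely, every function (3) is the smallest profile that contains its break points. The left side is treated in the same way.

**Lemma 3.** *In the coordinates $(y_i,a_i)$, Lebesgue measure on the configurations of $k$ vertices on one side, ordered by height, is $\nu_k(dy)\,da_1\cdots da_k$. Here $(a_i)$ ranges over $(0,\infty)^k$ and*
$$\nu_k(dy)=\prod_{i=1}^k\frac{t(y_i)-t(y_{i-1})}{G(y_i)}\,dy_i,\qquad 1=y_0>y_1>\dots>y_k>0.\tag{4}$$

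*Proof.* For fixed heights, (3) shows that $(a_j)\mapsto(x_i)$ is linear with matrix $\min(t(y_i),t(y_j))/G(y_j)$. Subtracting from each row the preceding one gives a triangular matrix with diagonal entries $(t(y_i)-t(y_{i-1}))/G(y_i)$. ∎

Thus the constraint (2) involves only the $a_i$, while the Jacobian involves only the heights.

### 2.2 The heights of the vertices

Define
$$\lambda_j=j\,\bigl(1+b(j-1)\bigr),\qquad j=1,2,\dots\tag{5}$$
For $c=-\frac12,0,\frac12,1$ these are the triangular, square, pentagonal and hexagonal numbers, respectively. Notice that $\lambda_j\ge\min(1,b)\,j^2$.

With integers $j_1>\dots>j_k\ge1$ we associate the random heights
$$Y_0=1,\qquad Y_i=Y_{i-1}\,U_i^{1/(bj_i)}\,V_i^{1/(1+b(j_i-1))},\tag{6}$$
where all $U_i,V_i$ are independent and uniform on $(0,1)$. We also define the *gaps* $g_i=j_i-j_{i+1}-1$, with $j_{k+1}=0$.

**Lemma 4.** *The measure $\nu_k$ is the sum over all $j_1>\dots>j_k\ge1$ of the laws of (6), weighted by $1/(\lambda_{j_1}\cdots\lambda_{j_k})$. In particular its total mass is*
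$$e_k=\sum_{j_1>\dots>j_k\ge1}\frac1{\lambda_{j_1}\cdots\lambda_{j_k}}<\infty.$$
*If the indices are drawn with probabilities proportional to these weights, then, given the heights, the gaps are independent and $\mathbb P(g_i\ge l\mid Y)=Y_i^{bl}$ for $l=0,1,\dots$*

*Proof.* Put $\alpha=bj$ and $\beta=1+b(j-1)$, so that $\alpha-\beta=c$ and $\alpha\beta=b\lambda_j$. The density of $y\,U^{1/\alpha}V^{1/\beta}$ at $y'<y$ is
$$\int_{y'}^y\frac{\alpha s^{\alpha-1}}{y^\alpha}\,\frac{\beta\,y'^{\,\beta-1}}{s^\beta}\,ds
=b\,\lambda_j\;y^{-bj}\,y'^{\,b(j-1)}\,\bigl(t(y')-t(y)\bigr).$$
Hence the density of (6), divided by $\lambda_{j_1}\cdots\lambda_{j_k}$, is
$$\prod_{i=1}^k b\,y_i^{\,bg_i}\,\bigl(t(y_i)-t(y_{i-1})\bigr).\tag{7}$$
The gaps range freely over the non-negative integers, and $\sum_{g\ge0}b\,y^{bg}=1/G(y)$. So the sum of (7) is the density (4). The conditional law of the gaps can be read off from (7). ∎

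*Remark 2.* The expansion into geometric series is the device that turns iterated integrals into multiple zeta values (see Zagier [1994]). For $c=0$ the number $e_k$ is $\zeta(2,\dots,2)$.

### 2.3 The volume

Let
$$D(\tau)=\prod_{j\ge1}\Bigl(1+\frac{\tau}{\lambda_j}\Bigr)=\sum_{k\ge0}e_k\tau^k.$$

**Theorem 5.** *For all $c>-1$, $n\ge1$ and $p\in[0,1]$,*
$$r_n=\sum_{k=1}^n\binom{n-1}{k-1}e_k,\qquad \rho_n=\sum_{m=0}^nr_m\,r_{n-m},\tag{8}$$
$$\rho_n(p)=\sum_{m=0}^n\binom nm p^m(1-p)^{n-m}\,r_m\,r_{n-m}.\tag{9}$$
*For $|z|<1$ the generating functions are*
$$\sum_{n\ge0}r_nz^n=D\Bigl(\frac z{1-z}\Bigr),\qquad\sum_{n\ge0}\rho_nz^n=D\Bigl(\frac z{1-z}\Bigr)^2.\tag{10}$$

*Proof.* We may ignore blocks in which two heights agree. Consider the blocks with $k_-$ vertices on the left and $k_+$ on the right, and let $k=k_-+k_+$. Almost every block has $k\ge1$.

Order the vertices by side and height. There are $n!/(n-k)!$ ways to assign positions in the block to them. A block has exactly these vertices if and only if its other $n-k$ points lie in their hull. By (2) and lemmas 3 and 4, the blocks of this type in $\mathcal E_n$ have volume
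$$\frac{n!}{(n-k)!}\,e_{k_-}e_{k_+}\int_{a_i>0,\ \sum a_i\le1}\Bigl(\sum_{i=1}^k a_i\Bigr)^{n-k}da_1\cdots da_k.$$
In terms of the total area $a=\sum a_i$, this equals
$$\frac{n!}{(n-k)!}\,e_{k_-}e_{k_+}\int_0^1\frac{a^{n-1}}{(k-1)!}\,da=\binom{n-1}{k-1}e_{k_-}e_{k_+}.\tag{11}$$
The terms with $k_-=0$ add up to $r_n$, and all terms add up to $\rho_n$. Since $\sum_n\binom{n-1}{k-1}z^n=(z/(1-z))^k$, we obtain (10) and hence (8).

By scaling the $x$-axis, the $m$-tuples on one side whose hull has area at most $p$ have volume $r_mp^m$. Splitting $\mathcal E_n(p)$ according to which points lie on the left gives (9). ∎

The product $D$ has a closed form. Put $\gamma=1/b-1$ and $\omega^2=\tau/b-\gamma^2/4$. Then
$$1+\frac\tau{\lambda_j}=\frac{(j+\gamma/2+i\omega)(j+\gamma/2-i\omega)}{j\,(j+\gamma)},$$
and Euler's product for the gamma function yields
$$D(\tau)=\frac{\Gamma(1/b)}{\Gamma(1+\gamma/2+i\omega)\,\Gamma(1+\gamma/2-i\omega)}.\tag{12}$$
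In particular,
$$D(\tau)=\frac{\cosh\bigl(\pi\sqrt{2\tau-1/4}\bigr)}{2\pi\tau}\quad(c=-\tfrac12),\qquad D(\tau)=\frac{\sinh(\pi\sqrt\tau)}{\pi\sqrt\tau}\quad(c=0).$$
For log-concave densities we therefore have
$$\rho_n=2\sum_{k=1}^n\binom{n-1}{k-1}\frac{(2\pi)^{2k}}{(2k+2)!}.$$

*Remark 3.* For $n=1$ we get $\rho_1(p)=\sum_j1/\lambda_j$. So the constants of theorems 1 and 2 are
$$\frac{\pi^2}6=1+\frac14+\frac19+\frac1{16}+\cdots\qquad\text{and}\qquad 2=1+\frac13+\frac16+\frac1{10}+\cdots.$$
Their doubling for unknown $F(0)$ is the case $n=1$ of the identity $\rho_n=(n+1)\int_0^1\rho_n(p)\,dp$, which follows from (8) and (9).

### 2.4 A generator

The proof of theorem 5 also shows how to draw a uniform block from $\mathcal E_n$. We collect the indices of both sides in one finite set $J\subset\mathbb Z\setminus\{0\}$, where the sign denotes the side. This set is obtained by conditioning independent variables, as in Fristedt [1993] and Duchon et al. [2004]. From now on let
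$$\kappa=(\pi^2n/b)^{1/3}.$$

**Algorithm BLOCK**

**Require:** $c>-1$, sample size $n$, density $f\in\mathcal F_c$.

/∗ Setup ∗/

1. $\sigma\leftarrow\kappa/n$, $\ \tau\leftarrow1/(e^\sigma-1)$.

/∗ Generator ∗/

2. Put each $j\in\mathbb Z\setminus\{0\}$ into $J$ independently with probability $\tau/(\tau+\lambda_{|j|})$. Set $K\leftarrow|J|$.
3. Generate independent $N_1,\dots,N_K$ with $\mathbb P(N_i=m)=e^{-\sigma m}/\tau$, $m\ge1$. **If** $\sum N_i\ne n$ **go to** 2.
4. For each side, run (6) through its indices $|j|$ in decreasing order. Call the resulting heights $Y_j$, $j\in J$.
5. Generate $a$ with density $na^{n-1}$ on $(0,1)$, and $(w_j)_{j\in J}$ uniformly on the simplex $w_j\ge0$, $\sum w_j=1$.
6. For $j\in J$ set $X_j\leftarrow\operatorname{sgn}(j)\;a\sum_{i\in J,\ ij>0}w_i\min(t(Y_i),t(Y_j))/G(Y_i)$.
7. **If** $Y_j>f(X_j)$ for some $j\in J$ **go to** 2.
8. Generate $n-K$ independent uniform points in the hull of the points $(X_j,Y_j)$.
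9. **Return** all $n$ points in uniformly random order.

**Theorem 6.** *Without step 7, algorithm BLOCK returns a uniform block of $\mathcal E_n$. With step 7 it returns $n$ independent uniform points of $\mathcal B(f)$, and step 7 is executed $\rho_n$ times on average for every $f\in\mathcal F_c$.*

*Proof.* One pass through steps 2 and 3 produces and accepts a given set $J$ of size $k\ge1$ with probability
$$\frac{e^{-\sigma n}}{D(\tau)^2}\binom{n-1}{k-1}\prod_{j\in J}\frac1{\lambda_{|j|}}.\tag{13}$$
By (11) and lemma 4, the numbers and heights of the vertices in step 4 thus have the same law as those of a uniform block.

The integral leading to (11) shows that, given these, the total area of a uniform block has density $na^{n-1}$. It also shows that the proportions $a_i/a$ are independent of $a$ and uniform on the simplex. Step 6 is equation (3). Given the vertices, the other points are independent and uniform in the hull, and all assignments of positions are equally likely. This proves the first claim.

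A block lies in $\mathcal B(f)^n$ if and only if its vertices lie in $\mathcal B(f)$. So step 7 is rejection from $\mathcal E_n$ to its subset $\mathcal B(f)^n$ of volume $1$. ∎

*Remark 4.* Step 2 takes finite time. Let $C=2\tau/\min(1,b)$. For each side draw a Poisson($C$) number of copies of $\lfloor1/U\rfloor$, and keep a copy with value $j$ with probability $j(j+1)\log(1+\tau/\lambda_j)/C\le1$. The numbers of kept copies are independent Poisson variables with means $\log(1+\tau/\lambda_j)$, so the set of kept values has the required law. Step 8 needs no evaluation of $f$, since the hull is the region below a piecewise $T_c$-linear function.

## 3. LARGE SAMPLES

Throughout this section $c>-1$ is fixed and $n\to\infty$.

### 3.1 Growth of the volume

For $d\in\{1,2\}$ and real $n>0$ put
$$\kappa_d=\Bigl(\frac{d^2\pi^2n}{4b}\Bigr)^{1/3},\qquad
h_d(n)=\Bigl(\frac{\Gamma(1/b)}{2\pi}\Bigr)^d\Bigl(\frac{d\pi}{2\kappa_d}\Bigr)^{d/b}\,\frac1n\sqrt{\frac{\kappa_d}{3\pi}}\;e^{3\kappa_d}.$$
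Notice that $\kappa_2=\kappa$.

**Theorem 7.** *We have $r_n\sim h_1(n)$ and $\rho_n\sim h_2(n)$. For fixed $0<p<1$ we have $\rho_n(p)\sim h_1(np)\,h_1(n(1-p))$.*

*Proof.* Let $\Phi(s)=D(1/(e^s-1))^d$. As $s\to0$ with $\operatorname{Re}s\ge0$, we can take $\omega=(bs)^{-1/2}+O(|s|^{1/2})$ in (12), and then $|\arg\omega|\le\pi/3$. In this sector Stirling's formula gives, uniformly,
$$\Gamma(1+\gamma/2+i\omega)\,\Gamma(1+\gamma/2-i\omega)\sim2\pi\,\omega^{1/b}e^{-\pi\omega}.$$
Hence $\Phi(s)/\Psi(s)\to1$, where
$$\Psi(s)=\Bigl(\frac{\Gamma(1/b)}{2\pi}\Bigr)^d(bs)^{d/(2b)}\exp\bigl(d\pi(bs)^{-1/2}\bigr).$$
By continuity, $\Phi/\Psi$ is bounded on $0<\operatorname{Re}s\le1$, $|\operatorname{Im}s|\le\pi$.

Put $\sigma=\kappa_d/n$, so that $d\pi(b\sigma)^{-1/2}=2\kappa_d$, and write $s=\sigma(1+iw)$. By (10) and Cauchy's formula, $r_n$ (for $d=1$) or $\rho_n$ (for $d=2$) equals
$$\frac{\sigma\,\Psi(\sigma)\,e^{\kappa_d}}{2\pi}\int_{-\pi/\sigma}^{\pi/\sigma}\frac{\Phi(s)}{\Psi(s)}\,(1+iw)^{d/(2b)}\,e^{\kappa_d\chi(w)}\,dw,$$
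where $\chi(w)=iw+2(1+iw)^{-1/2}-2$. We have $\chi(w)=-\frac34w^2+O(|w|^3)$ near $0$, and
$$\operatorname{Re}\chi(w)\le2(1+w^2)^{-1/4}-2\le-\tfrac14\min(w^2,1).$$
The range $|w|\ge1$ therefore contributes at most $n^{O(1)}e^{-\kappa_d/4}$ to the integral. On $|w|\le1$ we substitute $w=v/\sqrt{\kappa_d}$ and use dominated convergence. The integral is then asymptotic to $\sqrt{4\pi/(3\kappa_d)}$, and the coefficient is asymptotic to
$$\frac{\sigma\,\Psi(\sigma)\,e^{\kappa_d}}{\sqrt{3\pi\kappa_d}}=h_d(n).\tag{14}$$

For the last claim, (9) says that $\rho_n(p)=\mathbb E\,r_Mr_{n-M}$, where $M$ is binomial$(n,p)$. The event $|M-np|>\frac n2\min(p,1-p)$ has exponentially small probability, while always $r_Mr_{n-M}\le e^{O(n^{1/3})}$. So this event is negligible. Outside it, since $(\log h_1)'(x)=O(x^{-2/3})$, we have uniformly
$$\frac{r_M\,r_{n-M}}{h_1(np)\,h_1(n(1-p))}=(1+o(1))\exp\bigl(O(n^{-2/3}|M-np|)\bigr).$$
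By Hoeffding's inequality, $n^{-1/2}(M-np)$ has uniformly sub-Gaussian tails. Hence the expectation of this ratio tends to $1$. ∎

*Remark 5.* For one point, knowing $F(0)=p$ saves a factor $2$ whatever $p$ is. For large samples the gain depends on $p$. Theorem 7 gives
$$\log\rho_n(p)\sim\tfrac32\,\kappa\,\bigl((2p)^{1/3}+(2-2p)^{1/3}\bigr).$$
So $\log(\rho_n/\rho_n(p))$ is of order $n^{1/3}$ for $p\ne\frac12$, whereas $\rho_n/\rho_n(\frac12)\sim\frac n2\sqrt{3\pi/\kappa}$.

### 3.2 The typical block

Although every density of the class contributes to $\mathcal E_n$, almost all of its volume comes from densities close to a single one. Define the symmetric density $f_c$ parametrically by
$$x=\frac2\pi\int_0^\varphi(\cos\theta)^{2-2/b}\,d\theta,\qquad f_c(x)=(\cos\varphi)^{2/b},\qquad|\varphi|<\frac\pi2,\tag{15}$$
and by $f_c=0$ elsewhere. Its integral is $\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2\varphi\,d\varphi=1$. Three cases are familiar.

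| Class | $f_c(x)$ on its support | Distribution |
|---|---|---|
| $c=-1/2$ | $(1+\pi^2x^2/4)^{-2}$ | rescaled Student $t_3$ |
| $c=0$ | $\cos^2(\pi x/2)$, $-1\le x\le1$ | raised cosine |
| $c=1$ | $\sqrt{1-\pi^2x^2/4}$ | semicircle |

**Theorem 8.** *Let $\mathcal H$ be the hull of a uniform block of $\mathcal E_n$ and $K$ its number of vertices. Then, in probability,*
$$K/\kappa\to1\qquad\text{and}\qquad|\mathcal H\,\triangle\,\mathcal B(f_c)|\to0.$$

*Proof.* Generate the block as in theorem 6. By symmetry it is enough to study the right side. For fixed $l\ge0$ let $M_l$ be the number of gaps on this side that are at least $l$. Equivalently, $M_l$ counts the $j>l$ with $j\in J$ and $j-1,\dots,j-l\notin J$.

First consider the set $J$ of step 2, before the test in step 3. Put $q_j=\tau/(\tau+\lambda_j)$ and $L=\sqrt{\tau/b}$, so that $L\sim\kappa/\pi$. For $j=\lceil uL\rceil$ with $u>0$ we have $q_j\to1/(1+u^2)$ and $q_j\le1/(1+\min(1,1/b)\,u^2)$. Dominated convergence gives
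$$\frac{\mathbb EM_l}{L}=\frac1L\sum_{j>l}q_j\prod_{i=1}^l(1-q_{j-i})\to\int_0^\infty\frac{u^{2l}\,du}{(1+u^2)^{l+1}}=\int_0^{\pi/2}\cos^{2l}\theta\,d\theta.$$
Splitting by the residue of $j$ modulo $l+1$ writes $M_l$ as $l+1$ sums of independent indicators, each with variance $O(L)$. By Bernstein's inequality, for each $\varepsilon>0$ there is an $\eta>0$ with
$$\mathbb P(|M_l-\mathbb EM_l|>\varepsilon L)=O(e^{-\eta L}).$$

By (13) and (14), the test in step 3 is passed with probability $\rho_ne^{-\sigma n}/D(\tau)^2\sim\sigma/\sqrt{3\pi\kappa}$. This is of order $n^{-5/6}$. Hence for the accepted set we still have
$$\frac{M_l}{\kappa}\to\frac1\pi\int_0^{\pi/2}\cos^{2l}\theta\,d\theta\quad\text{in probability}.\tag{16}$$
The case $l=0$ shows that each side has $(\frac12+o(1))\kappa$ vertices in probability. This proves the first claim.

The test in step 3 depends on $J$ only through its size, so the last statement of lemma 4 applies. Given the heights on both sides, $M_l$ has mean $\sum_{j\in J,\,j>0}Y_j^{bl}$ and variance at most $K/4$. Together with (16), this proves
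$$\frac1K\sum_{j\in J,\ j>0}\psi(Y_j)\to\frac1\pi\int_0^{\pi/2}\psi\bigl((\cos\theta)^{2/b}\bigr)\,d\theta\quad\text{in probability}\tag{17}$$
for $\psi(y)=y^{bl}$. By the Weierstrass theorem, (17) holds for every continuous $\psi$ on $[0,1]$.

Write $t_\theta=t((\cos\theta)^{2/b})$ and fix $\varphi\in(0,\pi/2)$. The function $\psi(y)=\min(t_\varphi,t(y))/G(y)$ extends continuously to $[0,1]$. By (3),
$$\xi_+(t_\varphi)=a\sum_{j\in J,\ j>0}w_j\,\psi(Y_j).$$
Here $a\to1$ in probability. Given the heights, the sum has the left side of (17) as its mean, and its variance is at most $\|\psi\|_\infty^2/(K+1)$. Thus, in probability,
$$\xi_+(t_\varphi)\to\frac b\pi\int_0^{\pi/2}\frac{\min(t_\varphi,t_\theta)}{\sin^2\theta}\,d\theta=\frac b\pi\int_0^\varphi\cot\theta\;dt_\theta=\frac2\pi\int_0^\varphi(\cos\theta)^{2-2/b}\,d\theta.$$
We have integrated by parts, using $t_\theta=O(\theta^2)$ at $0$ and $dt_\theta=\frac2b(\cos\theta)^{1-2/b}\sin\theta\,d\theta$.

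By (15) the limit is the profile of $f_c$. Dominated convergence now gives $\mathbb E\,|\mathcal B(f_c)\setminus\mathcal H|\to0$. Since $|\mathcal H|\le1=|\mathcal B(f_c)|$, the area of the symmetric difference is at most twice $|\mathcal B(f_c)\setminus\mathcal H|$. ∎

*Remark 6.* For $c=-\frac12$, take $n$ independent proposals of SROUC from $\mathcal Q$. With probability exactly $\rho_n/4^n$, some density of the class would accept all of them. Conditional on this event they form a uniform block of the envelope. By theorem 8 their hull then approaches $\mathcal A(f_{-1/2})$, which is an ellipse.

### 3.3 Universal lists

Algorithm SROUC selects its output from proposals that do not depend on $f$. So two parties who share the random numbers can agree on a sample even if only one of them knows $f$. It suffices to transmit the accept/reject decisions, but their number grows linearly in $n$. The volume $\rho_n$ determines how short the message can be.

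A *universal list* is a random finite sequence of blocks $Z^1,\dots,Z^N$ whose law does not depend on $f$. It comes with a randomized rule for each $f\in\mathcal F_c$ that selects an index $I$ such that $Z^I$ is uniform on $\mathcal B(f)^n$. The blocks may be dependent and $N$ may be random. If $N$ is constant, the selection can be transmitted with $\lceil\log_2N\rceil$ bits.

The lower bound below adapts the usual argument for exact channel simulation (cf. Cubitt et al. [2011]). The upper bound uses the acceptance-complement idea of Kronmal and Peterson [1981], which Devroye [2026] has applied to log-concave densities.

**Theorem 9.** *Every universal list has $\mathbb EN\ge\rho_n$. There is a universal list of constant length $N\le C_c\,n\rho_n$, where $C_c$ depends only on $c$. Hence the least fixed message length is*
$$\frac3{\log2}\Bigl(\frac{\pi^2n}{1+c}\Bigr)^{1/3}+O(\log n)\quad\text{bits}.$$

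*Proof.* We first show that countably many sets $\mathcal B(f)^n$ cover almost all of $\mathcal E_n$. Almost every block $z\in\mathcal E_n$ has all $x_i\ne0$ and a hull of area less than $1$. Choose a rational block $z'$ with the same signs such that
$$|x_i|\le|x_i'|\le(1+\varepsilon)|x_i|,\qquad t(y_i)/(1+\varepsilon)\le t(y_i')\le t(y_i).$$
By concavity, the hull profiles of $z$ multiplied by $(1+\varepsilon)^2$ contain $z'$. So $z'\in\mathcal E_n$ for small $\varepsilon$. By unimodality, every $\mathcal B(f)^n$ that contains $z'$ also contains $z$. Choosing one density for each rational block of $\mathcal E_n$ gives the required sequence $f_1,f_2,\dots$

The sets $\Omega_i=\mathcal B(f_i)^n\setminus\bigcup_{j<i}\mathcal B(f_j)^n$ are disjoint. The rule for $f_i$ selects a block in $\Omega_i$ with probability $|\Omega_i|$. So the expected number of listed blocks in $\Omega_i$ is at least $|\Omega_i|$. Summing over $i$ gives $\mathbb EN\ge\rho_n$.

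For the upper bound we need a squeeze. One of the two profiles of $f$, say $\xi$, has area at least $\frac12$. Put $t_0=t(\frac12)$. Monotonicity and concavity give $\xi(t)\le\xi(t_0)(1+t/t_0)$, and $\int_0^1t(y)\,dy=1/b$. Hence
$$\xi(t_0)\ge x_0:=\frac1{2+2/(bt_0)}.$$
So $\mathcal B(f)$ contains at least one of the rectangles $S_+=(0,x_0]\times(0,\frac12]$ and $S_-=[-x_0,0)\times(0,\frac12]$. Both have area $\delta=x_0/2\le\frac14$.

The list consists of one uniform block from $S_+^n$, one from $S_-^n$, and $m=\lceil2n\rho_n\log(1/\delta)\rceil$ uniform blocks from $\mathcal E_n$, all independent.

Given $f$, fix $S\in\{S_+,S_-\}$ with $S\subset\mathcal B(f)$. At least one of the $m$ blocks lies in $\mathcal B(f)^n\setminus S^n$ with probability
$$P=1-\Bigl(1-\frac{1-\delta^n}{\rho_n}\Bigr)^m\ge1-e^{-m/(2\rho_n)}\ge1-\delta^n.$$
If this happens, select the first such block with probability $(1-\delta^n)/P$. In all other cases select the block drawn from $S^n$.

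The result is uniform on $\mathcal B(f)^n\setminus S^n$ with probability $1-\delta^n$, and uniform on $S^n$ otherwise. So it is uniform on $\mathcal B(f)^n$. The message length follows from theorem 7. ∎

*Remark 7.* As in theorem 2, optimality refers to points of the plane, that is, to variates together with their auxiliary coordinate. The upper bounds carry over to the variates alone. For $n\ge2$ we claim no lower bound for methods that do without the auxiliary coordinate.

## 4. COMPUTATIONAL ASPECTS

The coefficients $e_k$ can be computed from (12), or from the power sums $\sum_j\lambda_j^{-m}$ by Newton's identities. For $c=-\frac12$ the first three are $2$, $8-2\pi^2/3$ and $40-4\pi^2$. Theorem 5 then gives the following values.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r_n$, $c=-1/2$ | 2 | 3.42 | 5.36 | 7.94 | 11.30 |
| product envelope $\mathcal R^n$ | 2 | 4 | 8 | 16 | 32 |
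| $\rho_n$, $c=-1/2$ | 4 | 10.84 | 24.41 | 49.03 | 91.05 |
| product envelope $\mathcal Q^n$ | 4 | 16 | 64 | 256 | 1024 |
| $r_n$, $c=0$ | 1.64 | 2.46 | 3.46 | 4.68 | 6.14 |
| $\rho_n$, $c=0$ | 3.29 | 7.62 | 15.00 | 26.77 | 44.67 |

The equivalents of theorem 7 are not accurate for such small $n$. For every $n$ and every $s>0$, however, (10) gives the bound $\rho_n\le e^{sn}D(1/(e^s-1))^2$. With $c=-\frac12$ and $s=0.1$ it shows that $\rho_{100}<1.1\cdot10^{12}$, whereas $4^{100}\approx1.6\cdot10^{60}$.

Algorithm BLOCK is not a faster replacement for SROUC. It rejects whole blocks, while SROUC rejects single points and needs only linear expected time. The joint envelope is the relevant one when a complete sample has to be proposed before the density is known, or when the cost is the length of the message that identifies the sample.
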